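# The Minimax Redundancy of Piecewise Memoryless Images with $n^{o(1)}$ Arbitrary Rectangular Blocks and an Almost Linear-Time Code for It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes code for the quadtree model of images is fast and optimal for that model, but one block boundary off the dyadic grid can cost it $n$ bits on an $n\times n$ image. In this paper, we allow any partition of the image into $k$ rectangles. Each rectangle emits independent pixels from its own unknown distribution on a fixed alphabet of size $r+1$. We show that the minimax redundancy is $(k-1+rk)\log n+O(k\log(k\log n))$, a two-dimensional counterpart of Merhav's bound. Then, for $k=n^{o(1)}$, we construct a two-pass code that attains this limit up to a factor $1+o(1)$ with $n^{2+o(1)}$ arithmetic operations. For $r\ge2$, its excess over the limit is only $O(k\log(k\log n))$, and its cost per pixel is polynomial in $\log n$ and in an upper bound on $k$. For fixed $k$ and $r\ge 2$, the result extends to arrays of every fixed dimension. The bounds hold in expectation for all parameters. They hold for each individual image when the nonzero probabilities are bounded below by a constant. The exponents in the running time are large, so the result is theoretical.

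## I. Introduction

### A. Piecewise stationary sources in information theory

The redundancy of a universal code is the number of bits that it spends because the source is unknown. Merhav [1] identified this quantity for a sequence of length $n$ made of a fixed number of long stationary segments. Each change point costs about $\log n$ bits, and each free parameter costs about $\frac12\log n$ bits. Willems [2] and Shamir and Merhav [3] gave mixture codes for such sequences, and the latter attain Merhav's coefficient with $O(n^2)$ operations. These algorithms rely on the linear order of the segments.

### B. Block segmentation on a tree

Nakahara and Matsushima [4] asked for the same combination of an explicit model, an optimal code, and an efficient algorithm in lossless image compression. Practical coders such as [5] use a quadtree as a tuning device. In [4] it becomes a model variable, and the Bayes code is computed exactly by updating $O(\log n)$ nodes per pixel. The model was later enlarged to improper quadtrees [6].

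However, the blocks of these models are tied to the dyadic grid, and the regions of an image are not. We show in Section V that the code of [4] with memoryless blocks loses at least $n$ bits on some image with only two regions, whatever its hyperparameters are. The theoretical limit for such images is $O(\log n)$.

### C. Block segmentation without a tree

The closest earlier work is that of Lee [7], who studied arbitrary tilings by $k$ rectangles with $P$ known candidate distributions. Using the specialist algorithm [8], he obtained redundancy $O(k\log(Pn/k))$ with $O(Pn^3)$ operations. He also gave a nearly linear-time version for rectangles whose widths are powers of two. In regression, Chatterjee and Goswami obtained the optimal order by dynamic programming over hierarchical partitions, with $O(n^5)$ operations [9]. They reached nearly linear time at the price of extra logarithmic factors [10].

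None of these results gives the optimal coefficient. A boundary is shared by several blocks, and an optimal code may pay for it only once. The analyses above either charge every block for its own boundaries or cut blocks into pieces that are charged separately. A mixture over all segmentations avoids this loss, but it has $n^{\Omega(k)}$ terms for fixed $k$.

### D. The contribution of this paper

For memoryless blocks on a fixed finite alphabet, we achieve the following.

1. We determine the minimax redundancy for arbitrary block segmentations up to $O(k\log(k\log n))$.
2. We attain it up to a factor $1+o(1)$ in almost linear time, for images with $k=n^{o(1)}$ blocks. The encoder reads the image before it codes it.
3. We attain it up to $O(\log\log n)$ bits with polylogarithmic cost per pixel when $k$ is fixed. This holds in every fixed dimension, except for binary data in dimension three or more.

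No condition is placed on the sizes of the blocks, on their arrangement, or on the contrast between them.

The code never finds the segmentation. Its header locates each boundary, and describes each parameter, only as precisely as the data certify. What remains consists of faint blocks, whose positions may be completely uncertain. The key observation is that a block too faint to be located is also too faint to need its parameter described. The bits reserved for its parameter can therefore pay for its position, and this removes the need for a joint search over shared boundaries.

Several tools are borrowed. Besides specialists [7], [8], we use shortest intervals of significance as in multiscale inference [11], a Whitney-type mesh, the shrinking of rectangles [12], and shifted grids [13].

Section II defines the model, and Section III gives its theoretical limit. Section IV presents the algorithm and the main theorem. Section V compares it with other codes. Sections VI and VII contain future works and the conclusion. The proofs of the theorems are in the appendices.

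## II. The stochastic model

Let $\mathcal V$ be an alphabet of size $r+1\ge2$. The data are $\boldsymbol v=(v_x)$ with $x\in\{0,\dots,n-1\}^d$, where $n=2^D$, $D\ge2$, and $d\ge2$. We put $N=n^d$. Images correspond to $d=2$. Both $r$ and $d$ are fixed, and implied constants may depend on them. Logarithms are to base 2.

We identify the index $j$ with the interval $[j,j+1)$. A *box* $S$ is a product of $d$ intervals with integer endpoints, called its *sides*, and $|S|$ is its number of pixels. A box is *dyadic* if each side has the form $[j2^i,(j+1)2^i)$.

**Definition 1.** A *model* $m$ is any partition of $[0,n)^d$ into boxes, called *blocks*. A *cut* in direction $i$ is an integer $0<c<n$ that is an endpoint of the $i$-th side of some block. Each block $s$ has a distribution $\theta_s$ on $\mathcal V$, and $\boldsymbol\theta^m=(\theta_s)_{s\in m}$.

**Assumption 1.** The data are generated according to
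$$p(\boldsymbol v\mid\boldsymbol\theta^m,m)=\prod_{s\in m}\prod_{x\in s}\theta_s(v_x).$$

**Definition 2.** The *pointwise redundancy* of a prefix code with length function $\mathrm{len}$ is $\mathrm{len}(\boldsymbol v)+\log p(\boldsymbol v\mid\boldsymbol\theta^m,m)$. Its expectation under the source is the *redundancy*. The *minimax redundancy* $R^*(n,k)$ is the minimum over codes of the supremum of the redundancy over sources with at most $k$ blocks.

As usual, time counts arithmetic operations on real numbers at unit cost, including comparisons, rounding, and square roots. A coding probability $q$ is turned into a code of length at most $-\log q(\boldsymbol v)+2$ by arithmetic coding.

## III. The theoretical limit for the model

A model has few cuts. For $d=2$, this is a familiar property of rectangular tilings.

**Lemma 1.** The cuts of all directions can be assigned to distinct blocks, so that a cut in direction $i$ is the lower endpoint of the $i$-th side of its block. The block at the origin is not used. In particular, a model with $k$ blocks has at most $k-1$ cuts.

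**Theorem 1.** Let
$$\Lambda(k):=(k-1)\log n+\frac{rk}{2}\log N .$$
Under Assumption 1, $R^*(n,k)=\Lambda(k)+O(k\log(k\log n))$.

The proofs are in Appendix A. The lower bound is the Bayes risk of an explicit prior. Theorem 1 identifies the leading term whenever $k=n^{o(1)}$.

## IV. The efficient algorithm to attain the limit

The algorithm has integer parameters $\kappa$, $t\ge 2$, and $\nu$, where $\kappa$ is a trial bound on the number of blocks. With a sufficiently large integer constant $c_0$, we put
$$L=c_0(\kappa D)^{d+1},\qquad M=L^{18},\qquad K=M^t .$$
We always have $t\le L$. Let $f_S$ be the empirical distribution of the pixels in $S$. Let $h$ be the Hellinger distance, $h^2(\theta,\varphi)=\sum_a(\sqrt{\theta(a)}-\sqrt{\varphi(a)})^2$.

### A. Specialists and the reserve mode

A *specialist* $j$ is a positive coding probability $q_j$ for the pixels of one region, read in raster order. Specialists have initial weights $w_j>0$ with sum at most 1. Their *aggregate* $q$ predicts a pixel by the weighted average of the specialists whose regions contain it. Each of these weights is then multiplied by the probability that its specialist gave to the observed value, divided by the average.

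**Lemma 2** ([8]). If the regions of the specialists $j\in J$ partition the pixels, then $q(\boldsymbol v)\ge\prod_{j\in J}w_jq_j(\boldsymbol v)$.

*Proof.* The update preserves the total weight, so every final weight is at most 1. The final weight of $j$ is $w_jq_j(\boldsymbol v)$ divided by the product of the predictions of $q$ on its region. Multiply over $J$. ∎

The *reserve mode* aggregates, with equal weights, one Krichevsky–Trofimov (KT) estimator [14] for each dyadic box. It serves only for atypical images. The *main mode* has the following two passes.

### B. The first pass

**Definition 3.** Fix a direction $i$. For a dyadic interval $W$, let $W^+$ be the union of $W$ and its two neighbors of the same length, restricted to $[0,n)$. We call $W$ *active* if
$$|S|\,h^2(f_S,f_{S'})>4\kappa L \tag{1}$$
for some dyadic box $S$ whose $i$-th side $I$ satisfies $I\subset W^+$ and $|I|\le|W|$. Here $S'$ is $S$ with $I$ replaced by $W$.

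Go through the active intervals in order of increasing length. Make $W$ a *marker* if $W^+$ is disjoint from $A^+$ for every earlier marker $A$. Afterwards, add $[0,1)$ as a *free marker*.

Starting from $[0,n)$, repeatedly halve any interval $W$ with $|W|\ge2$ for which some marker $A$ satisfies $|A|\le|W|$ and $\mathrm{dist}(A,W)\le2|W|$. The resulting intervals are the *mesh intervals*. A *cell* is a product of mesh intervals, one from each direction.

The main mode is abandoned if some direction has more than $\kappa$ non-free markers. Each marker causes at most 7 halvings of each length. Hence there are at most $(1+7(\kappa+1)D)^d\le L$ cells.

For an integer $q$, let $\mathcal N_q$ consist of the distributions proportional to $(z_a^2)_{a\in\mathcal V}$, where $z_a\in\{1,\dots,q\}$ and $\max_a z_a=q$. It has at most $(r+1)q^r$ elements. Rounding $q\sqrt{\theta(a)/\max_b\theta(b)}$ up to a positive integer moves any $\theta$ into $\mathcal N_q$, by a distance at most $2\sqrt{r+1}/q$. A ball of radius $\rho$ contains $O((1+q\rho)^{r+1})$ elements of $\mathcal N_q$.

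**Definition 4.** Put $\rho_C=L/\sqrt{|C|}$ for each cell $C$. Go through the cells in order of decreasing size. Select $C$ if $h(f_C,f_{C'})>\rho_C+\rho_{C'}$ for every earlier selected $C'$. For each selected $C$, the rounding of $f_C$ into $\mathcal N_{\lceil\sqrt N\rceil}$ is an *anchor*.

The *palette* $\mathcal P$ consists of the elements of $\mathcal N_{M2^j}$ within distance $2L^22^{-j}$ of an anchor, for $0\le j\le dD$.

A *baseline* is a partition of the grid of cells into at most $2\kappa$ boxes, with one element of $\mathcal P$ for each box. The element $\varphi_C$ given to each cell $C$ must satisfy $h(\varphi_C,f_C)\le2\rho_C$.

For $d=2$, the encoder looks for a baseline among the guillotine partitions, which are obtained by recursively cutting a box in two. Dynamic programming finds the one with the fewest boxes in $L^{O(1)}$ operations. For $d\ge3$, the encoder tries all partitions, in $L^{O(\kappa)}$ operations.

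The main mode is abandoned if there are more than $\kappa$ anchors or no baseline is found. Otherwise $|\mathcal P|=L^{O(1)}$, and all probabilities in $\mathcal P$ are at least $2^{-L}$. The header lists the markers, the anchors, and the baseline. Its length is at most
$$\sum_{A\text{ not free}}\log\frac n{|A|}+\#\{\text{anchors}\}\cdot\frac r2\log N+O(\kappa\log L). \tag{2}$$

### C. The second pass

Let $\psi_i$ be the piecewise linear map that sends the mesh intervals of direction $i$ onto $[0,1),[1,2),\dots$ in order. We write $\psi_i(I)$ for the length of the image of an interval $I$. For $u\in\{2,\dots,t+1\}$ and $\sigma\in\{0,\frac1{M-1},\dots,\frac{M-2}{M-1}\}$, put
$$\xi_i=\sigma+M^{-u}\psi_i .$$
Each pixel is placed in $[0,1)^d$ at the image of its center under $(\xi_1,\dots,\xi_d)$.

An interval $[jK^{-\ell},(j+1)K^{-\ell})$ is *$K$-adic of level $\ell$*. Its $K$ subintervals of level $\ell+1$ are its *children*, and a *run* is a union of consecutive children.

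**Definition 5.** A *canonical side* is a nonempty union of at most $\nu$ runs of one $K$-adic interval in $[0,1)$ of level at most $D+2$. A *canonical box* is a product of $d$ canonical sides.

A point lies in at most $\Gamma:=(D+3)^d(K+1)^{2\nu d}$ canonical boxes. Therefore the weights
$$\pi(B'\mid B):=\frac{\mathrm{vol}(B')}{\Gamma\,\mathrm{vol}(B)}$$
of the canonical boxes $B'\subseteq B$ have sum at most 1.

**Definition 6.** We define coding probabilities $Y_B$ and $Z_B$ for the pixels in a canonical box $B$, recursively with respect to inclusion.

- $Y_B$ is a mixture. It gives weight $1/(2|\mathcal P|)$ to each memoryless source in $\mathcal P$. It gives weight $1/2$ to the aggregate of the specialists $Z_{B'}$, $B'\subsetneq B$, with initial weights $\pi(B'\mid B)$. Where no specialist applies, the aggregate uses the baseline.
- $Z_B$ is a mixture. For each canonical $B'\subseteq B$, it gives weight $\pi(B'\mid B)/2$ to the probability that uses $Y_{B'}$ inside $B'$ and the baseline outside. The remaining weight goes to the baseline.

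The main mode sends the header and $(u,\sigma)$, and then codes the image with $Z_{[0,1)^d}$.

Given an upper bound $\bar k$ on the number of blocks, the encoder tries every power of two $\kappa<2\bar k$ and every pair $(u,\sigma)$. It also tries the reserve mode. It outputs the shortest result, preceded by one bit for the mode and, in the main mode, $O(\log 2\kappa)$ bits for $\kappa$.

**Theorem 2.** Under Assumption 1, every source with $k\le\bar k$ blocks has redundancy at most $\Lambda(k)+\Delta$ under this code. Encoding and decoding take at most $NT$ operations. The values of $\Delta$ and $T$ are as follows.

**(a)** If $d=2$ and $r\ge2$, with $\nu=1$ and $t=180$,
$$\Delta=O(k\log(k\log n)),\qquad T=(\bar k\log n)^{O(1)} .$$

**(b)** If $d=2$ and $r=1$, with $\nu=1$ and any integer $2\le t\le\log n$,
$$\Delta=O\Big(\frac kt\log n+tk\log(k\log n)\Big),\qquad T=(\bar k\log n)^{O(t)} .$$

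**(c)** If $\bar k$ is fixed and either $r\ge2$ or $d=2$, with $\nu=\kappa$ and $t=3d\kappa+1$,
$$\Delta=O(\log\log n),\qquad T=(\log n)^{O(1)} ,$$
where the constants depend on $\bar k$.

Moreover, fix $\eta>0$ and let the constants depend on $\eta$. Then the same bounds hold for the pointwise redundancy of every $\boldsymbol v$, for every such source whose probabilities $\theta_s(a)$ are each zero or at least $\eta$.

The proof is in Appendix B. Taking $t=1+\lceil\sqrt{\log n/\log(\bar k\log n)}\,\rceil$ in (b), and using Theorem 1, we obtain the following.

**Corollary 1.** Let $d=2$ and $\bar k=n^{o(1)}$. For every fixed alphabet, one code with $n^{2+o(1)}$ operations has redundancy at most $(1+o(1))R^*(n,k)$ on all sources with $k$ blocks, simultaneously for all $k\le\bar k$.

The code also benefits when blocks share their parameters, as they do in [5].

**Corollary 2.** In case (a), or in case (b) with fixed $t$, suppose that the source has $e$ cuts and $b$ distinct parameters. Then the redundancy is at most
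$$(e+rb)\log n+16\sum_{s\in m}\log\frac N{|s|}+O(k\log(k\log n)).$$

## V. Comparison with other codes

First, we confirm that the quadtree model cannot approach the limit.

**Proposition 1.** Let $d=2$. Consider the Bayes code of [4] with memoryless blocks, any prior on quadtrees, and any independent priors $p_s(\theta_s)$ on the leaves. Some source with two blocks has redundancy at least $n$.

*Proof.* Fix an odd $c$ and symbols $a\ne b$. Let $\boldsymbol v$ equal $a$ in the columns before $c$ and $b$ elsewhere. Let $\boldsymbol v'$ have the two symbols exchanged. Each image has probability 1 under a source with two blocks.

In each row, the pixels in columns $c-1$ and $c$ either lie in one leaf or are both single-pixel leaves. A leaf containing $j$ such pairs has probability at most $4^{-j}$. Let $\mu,\mu'$ be the prior means at the two single-pixel leaves of a row. This row contributes a factor at most $\max\{1/4,\mu(a)\mu'(b)\}$ to the coding probability $q(\boldsymbol v)$, and at most $\max\{1/4,\mu(b)\mu'(a)\}$ to $q(\boldsymbol v')$. The product of these two factors is at most $1/4$. Hence $q(\boldsymbol v)q(\boldsymbol v')\le4^{-n}$. ∎

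The table summarizes the bounds for $d=2$. We have not performed experiments.

| Code | Redundancy for $k$ blocks | Operations per pixel |
|---|---|---|
| Quadtree Bayes code [4] | at least $n$ for some source with $k=2$ | $O(\log n)$ |
| Reserve mode | $O(k\log^3n)$ | $O(\log^2n)$ |
| Lee [7], $P$ known distributions | $O(k\log(Pn/k))$ | $O(Pn)$ |
| Mixture over all models | $\Lambda(k)+O(k\log 2k)$ | $n^{O(k)}$ |
| Theorem 2(a), $r\ge2$ | $\Lambda(k)+O(k\log(k\log n))$ | $(\bar k\log n)^{O(1)}$ |
| Corollary 1, $\bar k=n^{o(1)}$ | $(1+o(1))\Lambda(k)$ | $n^{o(1)}$ |

## VI. Future works

The first future work is to remove the remaining restrictions. We do not know whether a one-pass code can match Theorem 2, or whether the pointwise bound survives for very small positive probabilities. The optimal coefficient in almost linear time is also left open for $k=n^{\Omega(1)}$, and for binary data with $d\ge3$.

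The second is to allow context or autoregressive models inside the blocks, as [4] does. The third is to reduce the exponents in $T$, which are far too large for practical use.

## VII. Conclusion

We determined the minimax redundancy of piecewise memoryless images with $n^{o(1)}$ arbitrary rectangular blocks up to lower-order terms. Then we attained it by a two-pass code in almost linear time. For such images, the tree restriction can be dropped without losing either asymptotic optimality or almost linear complexity.

## Appendix A. Proof of the theoretical limit

We use the following standard facts. The distance $h$ is a metric, and $h^2$ is jointly convex. We have $|\theta(a)-\varphi(a)|\le2h(\theta,\varphi)$, and the Kullback–Leibler divergence in nats is at least $h^2$. The KT estimator on at most $N$ symbols has pointwise redundancy at most $\frac r2\log N+O(1)$ [14].

### A. Proof of Lemma 1

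Every cut in direction $i$ is the lower endpoint of the $i$-th side of some block, as one sees by looking across a face at that cut. Among these blocks, assign the one whose lowest pixel has the smallest coordinate sum.

Suppose that a block with lowest pixel $z$ is assigned in two directions $i\ne j$. Let $e_i,e_j$ be the unit vectors. The block containing $z-e_j$ has a lowest pixel with a smaller sum, so its $i$-th side does not start at $z_i$. Hence it contains $z-e_j-e_i$. By symmetry, so does the block containing $z-e_i$. Thus one block contains $z-e_i$ and $z-e_j$, and therefore $z$. This contradicts the choice of $z$ as a lowest pixel. ∎

### B. Proof of Theorem 1

By Lemma 1, at most $k(dn)^{k-1}(k+1)^{2dk}$ models have at most $k$ blocks. The uniform mixture over them, with a KT estimator in each block, gives the upper bound.

For the lower bound, we may assume that $n$ is large and $k\le n^{1/4}$. Otherwise $\Lambda(k)=O(k\log(k\log n))$ and there is nothing to prove. Divide the array into $k$ stripes along direction 1. The $j$-th boundary is any integer in $[jn/k,\,jn/k+n/(2k))$, which leaves at least $n/(4k)$ choices. Every stripe has at least $N/(2k)$ pixels.

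Take $k$ cubes of side $\Omega(1/k)$ in the probability simplex, at mutual distances $\Omega(1/k)$. The parameter of stripe $j$ is any point of a grid of spacing $\delta=c_1k\sqrt{D/N}$ in the $j$-th cube, where $c_1$ is a large constant. The resulting family $\mathcal F$ of sources satisfies
$$\Lambda(k)-O(k\log(kD))\le\log|\mathcal F|=O(kD),$$
where the last constant does not depend on $c_1$.

For two different sources in $\mathcal F$, let $H$ be the sum over all pixels of $h^2$ between their parameters. If their boundaries differ, then $H=\Omega(n/k^2)$. Otherwise $H\ge N\delta^2/(8k)$. In both cases $H\ge4\ln|\mathcal F|$.

The Bhattacharyya coefficient of the two sources is at most $e^{-H/2}$. Hence maximum likelihood identifies the source with error probability at most $1/|\mathcal F|$. By Fano's inequality, the mutual information between a uniformly chosen source and the data is at least $\log|\mathcal F|-2$. This bounds the average redundancy of every code from below. ∎

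## Appendix B. Validity of the proposed algorithm

Fix a source with $k$ blocks, and let $\kappa$ be the power of two with $k\le\kappa<2k$. Write $p(\boldsymbol v)$ for the probability under this source, and consider only data with $p(\boldsymbol v)>0$.

### A. Regular data

Call $z\in\{0,\dots,n\}$ *special* in direction $i$ if, for some $0\le j\le D$, it is a multiple of $2^j$ within distance $10\cdot2^j$ of $0$ or of a cut in that direction. The cuts, $0$, and $n$ are special. At most $(21\kappa(D+1))^d\le L$ points have all coordinates special, and they do not depend on the data. We consider two conditions.

**(R1)** $|S|\,h^2(f_S,\theta_s)\le L$ for every block $s$ and every box $S\subseteq s$.

**(R2)** $|S|\,(f_S(a)-\theta_s(a))^2\le L^3\theta_s(a)$ for every symbol $a$, every block $s$, and every box $S\subseteq s$ that has a special vertex.

**Lemma 3.**

1. The reserve mode has pointwise redundancy at most $L$, and at most $0$ if (R1) fails.
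2. (R2) fails with probability at most $1/L$.
3. If each $\theta_s(a)$ is zero or at least $\eta$, then (R1) implies (R2).

*Proof.* 1) A box is a union of at most $(2D)^d$ disjoint dyadic boxes, and there are at most $2^dN$ specialists. By Lemma 2, the pointwise redundancy relative to any source with at most $\kappa+2d$ blocks is $O(\kappa D^{d+1})$, hence at most $L$. If (R1) fails at $S\subseteq s$, give $S$ the parameter $f_S$ and divide $s\setminus S$ into at most $2d$ boxes. This multiplies the likelihood by more than $e^L$.

2) For independent centered variables indexed by a box, consider the sums over the sub-boxes that share a given vertex with it. The expected maximum of their squares is at most $4^d$ times the variance of the total sum [15]. Fix a special vertex, one of the $2^d$ orientations, and a symbol. The vertex and the orientation determine $s$. Group the boxes $S$ into $(D+1)^d$ classes by rounding their side lengths up to powers of two. Each class lies in a box in $s$ whose size is at most $2^d|S|$ for all its members $S$. By Markov's inequality, (R2) fails in one class with probability at most $8^d/L^3$. The union bound gives $L\,2^d(r+1)(D+1)^d8^d/L^3\le1/L$.

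3) If $\theta_s(a)=0$, then $f_S(a)=0$. Otherwise the left side of (R2) is at most $4L\le(4L/\eta)\theta_s(a)$, and $4/\eta\le L^2$ for large $c_0$. ∎

### B. The property of the first pass

The cuts divide each axis into at most $\kappa$ strips. For each mesh interval $W$, choose a strip whose intersection with $W$ is largest. For a cell $C$, the product of the chosen strips lies in one block $s(C)$, and $|s(C)\cap C|\ge|C|/\kappa^d$.

Call the blocks of the form $s(C)$ *dominant* and the others *hidden*. The $i$-th side $I$ of a dominant block has $\psi_i(I)\ge1/\kappa$. The free markers make the pixel at the origin a cell, so its block is dominant.

Put $W^*=W^+$ if $|W|\ge2$, and $W^*=W$ otherwise. For a cell $C=\prod_iW_i$, put $C^*=\prod_iW_i^*$.

**Lemma 4.** Assume (R1).

1. Each non-free marker $A$ has a cut in the interior of $A^+$, and these cuts are distinct. A side $I$ that starts at this cut has $\psi_i(I)\ge1/|A|$.
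2. The endpoints of mesh intervals are special. The lengths of adjacent mesh intervals differ by a factor at most 2.
3. The main mode is not abandoned. The number of anchors is at most the number of distinct parameters of dominant blocks.
4. Every block $s$ has some $\theta'_s\in\mathcal P$ with $|s|\,h^2(\theta_s,\theta_s')\le1/M$.
5. If a block $s$ meets a cell $C$, then $|s\cap C^*|\,h^2(\theta_s,\varphi_C)\le L^4$.

*Proof.* 1) For any box $S$, let $\bar\theta_S$ be the average of the true parameters over its pixels. Joint convexity and (R1) give $|S|h^2(f_S,\bar\theta_S)\le\kappa L$. If the interior of $W^+$ has no cut, then $\bar\theta_S=\bar\theta_{S'}$ in (1). Since $|S'|\ge|S|$, the triangle inequality shows that $W$ is not active. The sets $A^+$ are disjoint, so their cuts are distinct.

Let $c$ be the cut of $A$. The mesh interval containing $[c,c+1)$ is within distance $|A|$ of $A$. Its length is at most $|A|$, since otherwise it would have been halved. Hence $\psi_i(I)\ge1/|A|$.

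2) The parent $P$ of a mesh interval $W'$ was halved because of a marker $A$ with $|A|\le|P|$ and $\mathrm{dist}(A,P)\le2|P|$. There is a cut, or $0$, within distance $|A|$ of $A$. It is within $5|P|=10|W'|$ of both endpoints of $W'$, so they are special. If an adjacent mesh interval $W$ had $|W|\ge4|W'|$, then $\mathrm{dist}(A,W)\le3|P|\le2|W|$, and $W$ would have been halved.

3)–5) By 1), there are at most $\kappa$ non-free markers in each direction. Every active $W$ has a marker $A$ with $|A|\le|W|$ and $A^+\cap W^+\neq\emptyset$. Therefore, no mesh interval of length at least 2 is active.

Let $s$ meet $C$. The box $s\cap C^*$ contains a dyadic box $S$ with $|S|\ge4^{-d}|s\cap C^*|$ whose sides are no longer than those of $C$. Replace the sides of $S$ by those of $C$, one at a time. Each step changes nothing or changes the empirical distribution by at most $2\sqrt{\kappa L/|S|}$. Together with (R1), this gives
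$$h(\theta_s,f_C)\le3d\,2^d\sqrt{\frac{\kappa L}{|s\cap C^*|}}\le\frac{L}{\sqrt{\kappa^d|s\cap C^*|}}. \tag{3}$$
In particular, $h(\theta_{s(C)},f_C)\le\rho_C$. Thus different selected cells have different parameters $\theta_{s(C)}$, which bounds the number of anchors.

By the selection rule, every $f_C$ is within $3\rho_C$ of an anchor. Given $s$, take a cell with $|s\cap C|\ge|s|/L$. By (3), $\theta_s$ is within $4L^{3/2}/\sqrt{|s|}$ of an anchor. Choose $j$ with $2^{j-1}<\sqrt{|s|}\le2^j$, and let $\theta'_s$ be the rounding of $\theta_s$ into $\mathcal N_{M2^j}$. Then $\theta_s'\in\mathcal P$ and $|s|h^2(\theta_s,\theta'_s)\le4(r+1)/M^2$. This proves 4).

The chosen strip is a monotone function of the mesh interval. Hence the cells with a common $s(C)$ form a box, and we obtain a partition of the grid of cells into at most $\kappa$ boxes. By 4) and $|s(C)|\ge|C|/\kappa^d$, we have $h(\theta'_{s(C)},f_C)\le2\rho_C$. So a baseline exists. For $d=2$, every tiling by $\kappa$ rectangles has a guillotine refinement with at most $2\kappa-1$ rectangles [16], so the encoder finds one. This proves 3).

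Finally, 5) follows from (3), $h(\varphi_C,f_C)\le2\rho_C$, and $|C^*|\le3^d|C|$. ∎

### C. The cost of shrinking the blocks

Let $I$ be the $i$-th side of a block. A *sliver* of $I$ is a real interval $J\subseteq I$ that has a cut, $0$, or $n$ as an endpoint and satisfies $\psi_i(J)\le\psi_i(I)/M$.

**Lemma 5.** Assume (R1) and (R2). For each block $s$, delete at most $2\kappa$ disjoint slivers from each side. Let $s^\circ$ be the set of pixels whose centers remain. Let $p^\circ$ use $\theta_s'$ on each $s^\circ$ and the baseline elsewhere. Then $\log p(\boldsymbol v)\le\log p^\circ(\boldsymbol v)+1$.

*Proof.* **Step 1.** Let $S\subseteq s$ have a special vertex, and let $\varphi\in\mathcal P$. We show that if $E:=|S|h^2(\theta_s,\varphi)\le1$, then
$$\Big|\sum_{x\in S}\log\frac{\theta_s(v_x)}{\varphi(v_x)}\Big|\le L^3\sqrt E. \tag{4}$$
Write $\theta=\theta_s$ and $h=h(\theta,\varphi)$. Apply $|y\ln y|\le|y-1|(1+\max\{0,\ln y\})$ to $y=\sqrt{\theta(a)/\varphi(a)}\le2^{L/2}$. This gives
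$$\sum_a\theta(a)\ln^2\frac{\theta(a)}{\varphi(a)}\le L^2h^2 .$$
Next, write $\theta=\sqrt\theta(\sqrt\theta-\sqrt\varphi)+\sqrt{\theta\varphi}$. Use the Cauchy–Schwarz inequality on the first part and $\ln y\le y-1$ on the second. This gives $\sum_a\theta(a)\ln(\theta(a)/\varphi(a))\le(L+1)h^2$. By (R2), the left side of (4), measured in nats, is at most $(L+1)E+L^{5/2}\sqrt{(r+1)E}$. This proves (4).

**Step 2.** Let $W$ be a mesh interval that meets the side $I$. We claim that
$$|W|\,\psi_i(I)\le2L\,|I\cap W^*| .$$
If $|I\cap W^*|\ge|W|/2$, this follows from $\psi_i(I)\le L$. Otherwise $I\subset W^+$ and $|I|<|W|/2$. By Lemma 4(2), $\psi_i$ has slope at most $2/|W|$ on $I$, which proves the claim.

For a sliver $J$, the interval $J\cap W$ is empty or has a special integer endpoint. Its length is at most $|W|\psi_i(I)/M$. An interval with an integer endpoint contains at most twice its length in pixel centers. Hence $J\cap W$ contains at most $4L|I\cap W^*|/M$ of them.

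**Step 3.** Fix a block $s$ and a cell $C$. By inclusion and exclusion, the indicator of $(s\setminus s^\circ)\cap C$ is a signed sum of at most $(2\kappa+1)^d\le L$ indicators of boxes $S\subseteq s\cap C$. Each side of such an $S$ is a side of $s\cap C$ or comes from a set $J\cap W$, and at least one side is of the second kind. Thus $S$ has a special vertex and $|S|\le4L|s\cap C^*|/M$. By Lemma 4(4) and (5), the quantity $E$ of $S$ is at most $4L^5/M$, both for $\varphi_C$ and for $\theta'_s$.

Now
$$\log\frac{p(\boldsymbol v)}{p^\circ(\boldsymbol v)}=\sum_s\sum_{x\in s}\log\frac{\theta_s(v_x)}{\theta_s'(v_x)}+\sum_{s,C}\ \sum_{x\in(s\setminus s^\circ)\cap C}\Big(\log\frac{\theta_s(v_x)}{\varphi_C(v_x)}-\log\frac{\theta_s(v_x)}{\theta_s'(v_x)}\Big).$$
This is a signed sum of at most $\kappa+2\kappa L^2\le L^3$ sums of the form (4). Its value is at most $L^6\sqrt{4L^5/M}\le1$. ∎

### D. The property of the second pass

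Consider a side $I$ whose image under $\xi_i$ has length $\lambda$. Its *level* is the integer $\ell$ with $MK^{-\ell-1}\le\lambda<MK^{-\ell}$. Since $M^{-t-1}/n\le\lambda<1$, we have $0\le\ell\le D+1$.

The *core* of the side is the union of the intervals of level $\ell+1$ inside its image. It consists of at least $M-2$ such intervals, and it is obtained by deleting at most two slivers. The core of a block is the product of the cores of its sides. A side is *split* if its image has a multiple of $K^{-\ell}$ in its interior.

**Lemma 6.** For uniformly random $(u,\sigma)$, a given side is split with probability at most $3/t$. The core of an unsplit side is one run. The core of a split side is a union of at most four disjoint runs, possibly of different $K$-adic intervals. Each run has length at least $\lambda/(MK)$.

*Proof.* As $u$ varies, $\log_M(\lambda K^\ell)$ falls once into each unit interval of $[1-t,1)$. Hence $\lambda K^\ell<1/M$ except with probability $2/t$. Fix such a $u$. Since $K\equiv1\pmod{M-1}$, we have $K^\ell\sigma\equiv\sigma\pmod1$. Thus the side is split for at most one of the $M-1$ values of $\sigma$. Finally, $1/(M-1)\le1/t$.

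If the side is split, divide its core at the first and the last multiple of $K^{-\ell}$ that it contains. The two outer parts are runs. The middle part consists of fewer than $M$ consecutive intervals of level $\ell$, so it is a union of at most two runs. Each run has length at least $K^{-\ell-1}>\lambda/(MK)$. ∎

For a coding probability on a set of pixels, let its *gain* $G$ be the logarithm of its ratio to the baseline probability of those pixels. Write $G(\theta,Q)$ for the gain of the memoryless source $\theta$ on the pixels in $Q$. Put $g=\log(4\Gamma K^d|\mathcal P|)=O(\nu t\log L)$.

Definition 6 and Lemma 2 give three inequalities for canonical boxes. First, $G(Z_B)\ge-1$. Second, for $Q\subseteq B$ and $\theta\in\mathcal P$,
$$G(Z_B)\ge G(\theta,Q)-\log\frac{\mathrm{vol}(B)}{\mathrm{vol}(Q)}-g. \tag{5}$$
Third, suppose that $B^*\subseteq B$ is partitioned into $j\ge2$ canonical boxes $B_1,\dots,B_j$, each of volume at least $\mathrm{vol}(B^*)/K^d$. Then
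$$G(Z_B)\ge\sum_{l=1}^jG(Z_{B_l})-\log\frac{\mathrm{vol}(B)}{\mathrm{vol}(B^*)}-(j+1)g. \tag{6}$$

**Lemma 7.** Let $d=2$ and $\nu=1$. Let $F$ be a nonempty family of disjoint canonical boxes in a canonical box $B$, whose sides are unions of intervals of level at most $D+2$. For any choice of $\theta_Q\in\mathcal P$,
$$G(Z_B)\ge\sum_{Q\in F}\Big(G(\theta_Q,Q)-\log\frac{\mathrm{vol}(B)}{\mathrm{vol}(Q)}\Big)-O(|F|g). \tag{7}$$

*Proof.* For $|F|=1$, this is (5). Let $|F|\ge2$. In direction $i$, let $U_i$ be the smallest $K$-adic interval containing the $i$-th sides of all members. Let the $i$-th side of $B^*$ be the shortest run of $U_i$ containing them. Then $B^*\subseteq B$. Call a product of a child of $U_1$ and a child of $U_2$ a *tile*. In direction $i$, a member is either *short*, that is, contained in one child of $U_i$, or *long*, that is, a run of at least two children.

Join two members if they meet a common tile, and consider the connected classes. A member that is long in both directions is a union of tiles, so it forms a class alone. A member long only in direction 1 cannot share a tile with a member long only in direction 2, because they would intersect. A member short in both directions meets only one tile.

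Hence every other class lies in one row or one column of tiles, and the tiles that it meets form a box. By the minimality of $U_1$ and $U_2$, there are $c\ge2$ classes. They give $c$ disjoint canonical boxes in $B^*$.

The rest of $B^*$ can be divided into at most $3c+1$ boxes made of tiles. To see this, sweep in one direction: at most two new boxes begin where a class begins, and at most one where a class ends.

Apply (6) to this partition. Use $G(Z_{B_l})\ge-1$ on the boxes without members, and continue recursively on the others. The terms $\log(\mathrm{vol}(B)/\mathrm{vol}(B^*))$ on the path to a member $Q$, together with the last term from (5), sum to at most $\log(\mathrm{vol}(B)/\mathrm{vol}(Q))$. Every such term is nonnegative and lies on some path. Each step costs a further $O(cg)$, and the values $c-1$ sum to $|F|-1$ over the recursion. ∎

In higher dimensions the classes need not be boxes. We then cut slabs out of the blocks instead.

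**Lemma 8.** Let $\nu=\kappa$, and suppose that no side is split. One can delete at most $2\kappa$ disjoint slivers from each side of each block so that the following holds. The images of the remaining sets form a family $F$ of canonical boxes. Each of their sides has length at least $\lambda/(MK)$, where $\lambda$ is the length of the image of the original side. For $B=[0,1)^d$, inequality (7) holds with $O(\kappa^{d+1}g)$ in place of $O(|F|g)$.

*Proof.* We proceed recursively on a group of $j$ blocks and a canonical box $B$. The $i$-th side of $B$ is a $K$-adic interval $U_i$ with at most $\kappa-j$ children deleted. The image of the $i$-th side of each block in the group lies in $U_i$. If its level exceeds that of $U_i$, it lies in an undeleted child. The current member for a block is the intersection of its core with $B$. We start with all blocks and $B=[0,1)^d$.

First, in each direction, find the smallest $K$-adic interval containing the images of the sides of the group. If it is smaller than $U_i$, make it the new $U_i$ and the new $i$-th side. This gives $B^*\subseteq B$ and changes no member.

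Suppose that some block has a higher level than $U_i$ in some direction $i$, and let $U'$ be the child containing that side. Partition $B^*$ into the slab with $i$-th side $U'$ and the remainder. The blocks whose $i$-th sides lie in $U'$ go to the slab, and all others go to the remainder. Both groups are nonempty by the minimality of $U_i$. Apply (6) and continue on each group.

Only a block whose level equals that of $U_i$ can lose anything in this step, and it loses only $U'$. This interval has length at most $\lambda/M$ and contains the image of a cut or of $0$. Hence it corresponds to at most two slivers. A block goes through at most $\kappa-1$ such steps, so at most $2\kappa$ slivers are deleted from a side. Since $M-2>\kappa$, the side keeps at least one child, of length at least $\lambda/(MK)$.

Otherwise, every member is a union of products of children of the $U_i$. If there is one member, apply (5). If there are more, the faces of their cores divide $B^*$ into at most $(2\kappa+1)^d$ canonical boxes. Apply (6) to the partition formed by the members and the boxes outside them. Then apply (5) to each member and $G(Z_{B_l})\ge-1$ to the other boxes.

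There are $O(\kappa)$ steps, each costing $O(\kappa^dg)$ apart from the volume terms. These terms are summed as in Lemma 7. ∎

### E. Proof of Theorem 2 and Corollary 2

In Steps 1–3, we assume (R1) and (R2). Let $k'$ be the number of hidden blocks. For a block $s=\prod_iI_i$, put
$$\gamma_i(s)=\log\frac1{\psi_i(I_i)} .$$
We always have $\gamma_i(s)\le\log(n/|I_i|)\le\log n$. For a dominant block, $\gamma_i(s)\le\log\kappa$.

**Step 1: the second pass.** In cases (a) and (b), Lemma 6 gives a pair $(u,\sigma)$ for which at most $6k'/t$ hidden blocks have a split side. Let $F$ consist of the products of the runs in Lemma 6. A block gives one member if no side is split, and at most 16 members otherwise. We apply Lemma 7.

In case (c), the expected number of split sides is at most $3d\kappa/t<1$. Hence some pair $(u,\sigma)$ splits none, and we apply Lemma 8.

In all cases, a member $Q$ coming from $s$ receives the parameter $\theta'_s$, and
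$$\log\frac1{\mathrm{vol}(Q)}\le\sum_i\gamma_i(s)+O(\log K).$$
The baseline probability of $\boldsymbol v$, multiplied by $2^{\sum_QG(\theta_Q,Q)}$, is $p^\circ(\boldsymbol v)$. Lemma 5 therefore gives
$$\log\frac{p(\boldsymbol v)}{Z_{[0,1)^d}(\boldsymbol v)}\le\sum_{s}\sum_i\gamma_i(s)+X+\Delta_0 . \tag{8}$$
In cases (a) and (b), the additional members of split hidden blocks contribute $X=15\cdot2\log n\cdot6k'/t=180(k'/t)\log n$, and $\Delta_0=O(\kappa t\log L)$. In case (c), $X=0$ and $\Delta_0=O(\log D)$.

**Step 2: each cut is paid for once.** By Lemmas 4(1) and 1, the non-free markers are assigned to distinct blocks, none of which is at the origin. If a marker $A$ in direction $i$ is assigned to $s$, then
$$\log\frac n{|A|}+\gamma_i(s)\le\log n .$$
For a block that is not at the origin and has no marker, we use $\gamma_1(s)\le\log n$. Thus the first sum in (2), together with one term $\gamma_i(s)$ for each block not at the origin, is at most $(k-1)\log n$.

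Each hidden block has $d-1$ further terms, each at most $\log n$. All other terms belong to dominant blocks and sum to $O(\kappa\log L)$.

**Step 3: hidden blocks need no anchors.** By Lemma 4(3), there are at most $k-k'$ anchors. Add (2), (8), and the bits for the mode, $\kappa$, and $(u,\sigma)$. The pointwise redundancy is at most
$$(k-1)\log n+(k-k')\frac{rd}2\log n+k'(d-1)\log n+X+O(\Delta_0),$$
which equals
$$\Lambda(k)-k'\Big(\frac{rd}2-d+1\Big)\log n+X+O(\Delta_0).$$
In case (a), the negative term cancels $X$, since $r-1\ge1$ and $t=180$. In case (b), the negative term is zero and $X=O((k/t)\log n)$. In case (c), $rd/2-d+1\ge0$ and $X=0$. Since $\log L=O(\log(k\log n))$, we obtain $\Lambda(k)+\Delta$ in each case.

For Corollary 2, we bound the same terms differently. There are at most $e$ non-free markers and at most $b$ anchors. Each block gives at most 16 members, each with $\log(1/\mathrm{vol}(Q))\le\log(N/|s|)+O(\log K)$.

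**Step 4: irregular data.** If (R1) fails, the reserve mode has pointwise redundancy at most 0. If only (R2) fails, it has pointwise redundancy at most $L$, and this event has probability at most $1/L$. Thus irregular data add at most one bit to the bound on the expectation. Under the condition on $\eta$, Lemma 3(3) shows that the second event cannot occur, which gives the pointwise statement.

**Step 5: the number of operations.** Cumulative sums give each $f_S$ in $O(1)$ operations. There are $O(N)$ dyadic boxes, and each occurs in $O(D)$ tests (1). Hence the markers are found in $ND^{O(1)}$ operations, and the reserve mode has a cost of the same form. The rest of the first pass takes $L^{O(1)}$ operations, or $L^{O(\kappa)}$ for $d\ge3$.

In the second pass, store the weight of each component of $Z_B$ multiplied by its likelihood ratio to the baseline, and store the total. A component whose box does not contain the current pixel then needs no update. The same holds for a specialist whose box does not contain it. Entries are created when they are first used.

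Thus one pixel requires $O(\Gamma^2+\Gamma|\mathcal P|)$ table accesses and updates, which take $L^{O(\nu t)}$ operations. The encoder repeats this for $t(M-1)$ pairs $(u,\sigma)$ and $O(\log2\bar k)$ values of $\kappa$. The decoder reconstructs the mesh, the palette, and the baseline from the header, and performs the second pass once. This gives the stated values of $T$. ∎
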